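# How Much Symmetry Does Monotone Influence Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliwinski, Strobel and Zick derive their monotone influence measures (MIM) from six axioms. One of these demands faithfulness to every rotation of feature space. What remains if it is imposed only for a group $G$ of rotations that make sense for the data? We classify the groups for which the axioms still force the MIM formula, with a $G$-invariant weight. For every $G$ we also determine how many datapoints can interact in a measure that satisfies the axioms. This number is either infinite, or odd and smaller than the dimension. For zero-mean images, sub-pixel translations alone force MIM. For signals with frequencies in $[a,b]$, translations force MIM exactly when $b<2a$, and force additivity over datapoints exactly when $b<4a$.

## 1. Introduction

An influence measure explains the label of a datapoint by assigning a number to each feature. Many such measures exist, and axioms offer a way to choose among them. For measures that see only a labeled dataset, Sliwinski, Strobel and Zick (2019) show that six axioms leave a single family. Each datapoint pulls the explanation toward itself or pushes it away, and these contributions add up.

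Additivity is not among their axioms. It comes from combining monotonicity with faithfulness to all rotations and reflections. Yet a typical rotation of pixel space turns a photograph into noise. A user may well want the explanation to move with a translated image, while having no opinion about arbitrary rotations. This leads to our question:

> *Which symmetries force a monotone measure to be MIM, and how far from additive can it be under the others?*

### 1.1 Our Contribution

We answer both parts for every group $G$ of orthogonal transformations of an $n$-dimensional space. Theorem 4.3 gives a finite criterion, in terms of dimensions and lowest frequencies, for the axioms to force the MIM formula. In particular, a single matrix can suffice if and only if $n$ is even.

We then study the *order* of a measure, which is the largest number of datapoints that interact in it. If the identity component of $G$ fixes a nonzero vector, there are bounded measures of infinite order. Otherwise every measure has order at most $n-1$, and only the zero measure is bounded (Theorem 5.1). Theorem 5.5 identifies the maximal order exactly and shows that it is odd when finite.

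Section 6 evaluates these results for translations. For signals in the band $[a,b]$, the maximal order is $\max\{1,2\lfloor b/(2a)\rfloor-1\}$. The bound $n-1$ is attained for every even $n$.

### 1.2 Related Work

The closest result is Theorem 4.2 of Sliwinski et al. (2019), which is the case $G=O(n)$. We reuse their idea of obtaining additivity by intersecting lines. Related arguments yield weighted averages in decision theory (Billot, Gilboa, Samet & Schmeidler, 2005; Hamze Bajgiran & Owhadi, 2021). Patel, Strobel and Zick (2021) axiomatize interactions between features, whereas ours are between datapoints. We know of no earlier treatment of the MIM axioms under a smaller group.

Our proofs lead to the question of whether a signal is determined by its zero crossings. Logan (1977) shows that, under a nondegeneracy condition, signals narrower than an octave are. Curtis and Oppenheim (1987) give multidimensional results. These are the antecedents of the one-octave threshold and of our result on images.

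Lemma 4.2 is a version, for unions of real orbits, of the classical general position theorem (Arbarello, Cornalba, Griffiths & Harris, 1985). The partitions in Theorem 4.3 parallel Lovász's (1977) formula for a generic hyperplane section of a family of subspaces.

We use the *Sturm–Hurwitz theorem*: a nonzero real trigonometric polynomial with no frequency below $a$ changes sign at least $2a$ times per period. We also borrow Sturm's idea of removing zeros with the heat equation. Eremenko and Novikov (2004) describe both.

## 2. The Model

Data lie in a Euclidean space $V$ of dimension $n\ge2$. The features are given by finitely many unit vectors $e_i$ that span $V$, and $x_i=\langle e_i,x\rangle$. The original model is $\mathbb R^n$ with its standard basis. The extra generality lets us treat spaces such as zero-mean images.

A dataset $\mathcal X$ is a finite multiset of points of $V$, each with a label $c\in\{-1,1\}$. An influence measure assigns a vector $\phi(x,\mathcal X,c)\in V$ to each point of interest $x\in\mathcal X$. The influence of feature $i$ is $\phi_i=\langle e_i,\phi\rangle$.

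## 3. Axioms for Influence under Partial Symmetry

Fix a subgroup $G\subseteq O(V)$. A measure is *admissible* if it has the following properties.

1. **Shift Invariance:** adding one vector to all datapoints does not change $\phi$.
2. **$G$-Faithfulness:** $\phi(gx,g\mathcal X)=g\phi(x,\mathcal X)$ for all $g\in G$.
3. **Continuity:** $\phi$ is continuous in the datapoints.
4. **Flip Invariance:** reversing all labels does not change $\phi$.
5. **Monotonicity:** if adding a point $y$ changes $\phi$ by $\Delta$, then $c(x)c(y)(y_i-x_i)\Delta_i\ge0$ for every $i$.
6. **Non-Bias:** if the labels of the points other than $x$ are independent and uniform, then $\phi$ has mean zero.

Sliwinski et al. state monotonicity for $y_i>x_i$, and discuss the case $y_i<x_i$ in words. The two cases are equivalent when $-I\in G$, so for $G=O(n)$ these are their axioms. By continuity we may assume that $G$ is closed. We write $G^\circ$ for its identity component and $dg$ for its Haar probability measure.

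### 3.1 Signed Points

By Axioms 1 and 4, we may put $x=0$ and $c(x)=1$. A measure is then a function $F(Y)$ of the multiset $Y$ of the remaining *signed points* $\sigma=(y,s)\in V\times\{\pm1\}$. Non-bias gives $F(\emptyset)=0$.

A *$G$-MIM* is a measure
$$F(Y)=\sum_{(y,s)\in Y}s\,\alpha(y)\,y,\tag{1}$$
where $\alpha\ge0$ is $G$-invariant and $\alpha(y)y$ is continuous. Every $G$-MIM is admissible. We call $G$ *rigid* if there are no other admissible measures.

### 3.2 The Order of a Measure

Treating repeated points as distinct elements, define the Möbius coefficients
$$K(Y)=\sum_{Y'\subseteq Y}(-1)^{|Y|-|Y'|}F(Y').$$
The *order* of $F$ is the supremum of $|Y|$ over all $Y$ with $K(Y)\ne0$. Order at most one means that $F$ is additive over datapoints. Let $d(G)$ be the supremum of the orders of admissible measures.

Write $\sigma^m$ for the multiset with $m_i$ copies of $\sigma_i$. Möbius inversion gives
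$$F(\sigma^m)=\sum_q K(\sigma^q)\prod_i\binom{m_i}{q_i}.\tag{2}$$
Thus a measure of order $k$ is a polynomial of degree at most $k$ in the multiplicities.

## 4. Characterizing Rigid Groups

Let $M=\{\pm ge_i:g\in G,\ i\text{ a feature}\}$. We view $w\in V$ as the function $w(u)=\langle u,w\rangle$ on $M$, and put
$$Z(y)=\{u\in M:y(u)=0\},\qquad C(y)=\{w:wy\ge0\text{ on }M,\ w=0\text{ on }Z(y)\}.$$
The cone $C(y)$ is closed and convex, contains no line, and satisfies $gC(y)=C(gy)$.

The set $M$ is a finite union of $G^\circ$-orbits. We choose one from each pair $\{O,-O\}$ and call these *the orbits*. One-dimensional orbits are called *circles*. For a set $B$ of orbits, $V_B$ denotes their span. Antipodal zeros are always counted once. We use three elementary facts.

- Each orbit is a compact connected analytic manifold. Hence a vector that vanishes on a nonempty open part of an orbit vanishes on the whole orbit.
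- Call $y$ *regular* if its differential along $M$ is nonzero at each of its zeros. By transversality, regular vectors form an open dense set. If $y$ is regular and $w$ vanishes on $Z(y)$, then $|w(u)|\le C\|w\|\,|y(u)|$ on $M$, with $C$ locally uniform in $y$.
- Call $G$ *centered* if $G^\circ$ fixes no nonzero vector. In that case each orbit has barycenter $0$, so every $y$ has a zero on every orbit. If instead $G^\circ$ fixes $v_0\ne0$, then $v_0$ is constant on each orbit, so
$$v_0\in C(y)\quad\text{for all }y\text{ near }v_0.\tag{3}$$

**Lemma 4.1.**

(i) *If $F$ is admissible, then $F(Y\cup\{(y,s)\})-F(Y)\in sC(y)$. Consequently, $K(Y)$ vanishes on $Z(y)$ whenever $(y,s)\in Y$.*

(ii) *Suppose $F_0$ is continuous, is odd under reversing all signs, and has its increments in the cones $sC(y)$. Then $F(Y)=\int gF_0(g^{-1}Y)\,dg$ is admissible, and is nonzero on every singleton on which $F_0$ is nonzero.*

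*Proof.* (i) Let $\Delta$ be the increment and let $u=\pm ge_i$. Monotonicity for $g^{-1}Y$ and $g^{-1}y$ gives $s\,y(u)\Delta(u)\ge0$. If $y(u)=0$, apply this to $y\pm\varepsilon u$ and let $\varepsilon\to0$. Finally, $K(Y)$ is a signed sum of such increments.

(ii) The average is continuous, faithful and odd, and its increments lie in $sC(y)$. Oddness implies non-bias. On a singleton, the integrand is continuous, nonzero at the identity, and lies in a closed convex cone containing no line. Its integral is therefore nonzero. ∎

The next lemma describes how much the zeros of a typical vector span.

**Lemma 4.2.** *Every nonempty open set contains an open ball $U$ of regular vectors with the following property. The orbits on which $y\in U$ has a zero split, independently of $y$, into a set $A$ of circles and classes $B_1,\dots,B_q$, such that*
$$\operatorname{span}Z(y)=\bigoplus_{j}\mathbb R u_j(y)\ \oplus\ \bigoplus_{l}\big(V_{B_l}\cap y^\perp\big).\tag{4}$$
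*Here $u_j(y)=\gamma_j(t_j(y))$ are the zeros on the circles in $A$, and $\gamma_j$ is a constant-speed parametrization of the circle containing $u_j$. The functions $t_j$ are smooth and have linearly independent differentials.*

*Proof.* Start with a regular vector. Mark all its zeros on circles, and mark $n$ pairwise non-parallel zeros on each higher-dimensional orbit that has a zero.

Through each marked point $u$, pass an analytic curve $\gamma_j$ that lies in its orbit, crosses the zero set transversally at $u$, and has the same span as the orbit. For a circle, take the circle itself. Otherwise take $\exp(X(t))u$, where $X$ is a suitable interpolating polynomial in the Lie algebra. This is possible because $\exp$ maps onto $G^\circ$.

For nearby $y$, the marked zeros continue as $u_j(y)=\gamma_j(t_j(y))$, and
$$dt_j=-\langle u_j,\cdot\rangle/\langle\gamma_j',y\rangle.$$
Pass to a smaller ball on which the linearly dependent sets of marked points do not change.

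Let $\Gamma$ be a circuit, that is, a minimal dependent set. Let $W(y)$ be its span, and let $V_\Gamma$ be the span of the orbits that it meets. We claim that $W=V_\Gamma\cap y^\perp$.

Write $\sum_{j\in\Gamma}\lambda_ju_j=0$ with smooth nonzero coefficients. For distinct $i,j\in\Gamma$, choose a direction orthogonal to all other members of $\Gamma$ but not to $u_i$. It is then not orthogonal to $u_j$ either. Differentiating the relation in this direction shows that $W$ contains a combination of $\gamma_i'$ and $\gamma_j'$ with both coefficients nonzero. Hence
$$T(y)=W(y)+\mathbb R\gamma_j'(t_j(y))$$
does not depend on $j\in\Gamma$. Moreover, $T\cap y^\perp=W$ by transversality.

In a direction orthogonal to $u_j$, the vector $\gamma_j'(t_j(y))$ has derivative zero, and the members of $\Gamma$ have their derivatives in $T$. So the differential of $y\mapsto T(y)$ vanishes on $u_j^\perp$ for every $j\in\Gamma$. Any two of these hyperplanes span $V$, so $T$ is constant. It therefore contains an arc of each $\gamma_j$, $j\in\Gamma$. By analyticity $T=V_\Gamma$, which proves the claim.

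Let $A$ consist of the marked orbits that meet no circuit. These are circles, since any $n$ vectors in $y^\perp$ are dependent. Join two of the other orbits when they meet a common circuit, and let the $B_l$ be the connected classes.

If two subspaces share a vector outside $y^\perp$, then taking their sum commutes with intersecting with $y^\perp$. By the claim, the marked points of $B_l$ therefore span $V_{B_l}\cap y^\perp$. The sum (4) is direct because every circuit lies within one class. The formula for $dt_j$ gives the last assertion. ∎

Parametrize a circle $O$ as $\gamma(t)=\exp(tX)u$, with least period $2\pi$. Then $\gamma$ is a trigonometric polynomial. If $a$ is its lowest positive frequency, set
$$\nu(O)=a\ \text{ if }O=-O,\qquad \nu(O)=2a\ \text{ otherwise.}$$
If $G$ is centered, the Sturm–Hurwitz theorem shows that a regular vector has at least $\nu(O)$ zeros on $O$.

**Theorem 4.3.** *The following are equivalent.*

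(a) *$G$ is rigid.*

(b) *$Z(y)$ spans $y^\perp$ for a dense set of $y$.*

(c) *$G$ is centered, and every partition of the orbits into a possibly empty set $A$ of circles and nonempty classes $B_1,\dots,B_q$, $q\ge0$, satisfies*
$$\sum_{O\in A}\nu(O)+\sum_{l=1}^q(\dim V_{B_l}-1)\ \ge\ n-1.\tag{5}$$

*Proof.* (b)⇒(a). By Lemma 4.1 and continuity, $K(Y)\in\mathbb Ry$ whenever $(y,s)\in Y$. So $K(Y)=0$ if $Y$ contains two independent vectors, and by continuity whenever $|Y|\ge2$. Thus $F$ is additive. On singletons, monotonicity, faithfulness and non-bias give (1).

(a)⇒(b). Suppose (b) fails. Lemma 4.2 gives a ball $U$ on which $L(y)=Z(y)^\perp$ varies continuously and has constant dimension at least two. Let $v(y)$ be the orthogonal projection onto $L(y)$ of
$$\sum_i\int\operatorname{sign}\big(y(ge_i)\big)\,ge_i\,dg.$$
The map $v$ is $G$-equivariant and continuous on $GU$. Since $y\in L(y)$, we have $\langle v(y),y\rangle>0$.

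For small $w\in L(y)$, the vectors $y+w$ and $y$ have the same signs and zeros, so $v(y+w)=v(y)$. Hence there is $y_*\in U$ for which $v(y_*)$ is not parallel to $y_*$.

For some $\varepsilon>0$, we have $y+\varepsilon v(y)\in C(y)$ for all $y$ near $y_*$, and therefore for all $y$ near $Gy_*$. Let $\beta(y)=\max\{0,\delta-\operatorname{dist}(y,Gy_*)\}$ with $\delta>0$ small. Then
$$F(Y)=\sum_{(y,s)\in Y}s\,\beta(y)\big(y+\varepsilon v(y)\big)$$
is admissible and is not a $G$-MIM.

(c)⇒(b). On each ball given by Lemma 4.2, the dimension of (4) is at least the left side of (5).

(b)⇒(c). If $G^\circ$ fixes $v_0\ne0$, then (3) gives $v_0\perp Z(y)$ for all $y$ near $v_0$, contradicting (b). So $G$ is centered.

It now suffices to find an open set of vectors that have exactly $\nu(O)$ zeros on every circle $O$ simultaneously. For generic $y$ in that set, the left side of (5) is an upper bound on $\dim\operatorname{span}Z(y)$, whatever the partition.

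Let $\Omega=\sum_iX_i^2$ for a basis $(X_i)$ of the Lie algebra. This operator is symmetric. The group $G^\circ$ acts on a circle by shifting its parameter, so $\Omega\gamma=c_O\gamma''$ with $c_O>0$. Replacing $y$ by $e^{\lambda\Omega}y$ thus multiplies the frequency-$f$ part of $y\circ\gamma$ by $e^{-c_Of^2\lambda}$.

Choose $y$ whose lowest-frequency part is nonzero on every circle. For large $\lambda$, that part dominates in $C^1$ on each circle. There are then exactly $2a$ simple zeros per period, and this persists under perturbation. ∎

The weight in (1) is forced to be radial exactly when $G$ is transitive on the unit sphere. The formula itself needs far less symmetry.

**Corollary 4.4.** *A centered group is rigid if some orbit of dimension at least two spans $V$. In the original model, there is a rigid group generated by one matrix if and only if $n$ is even.*

*Proof.* The class containing such an orbit contributes $n-1$ to (5).

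If $n=2a$, let a circle group act with frequencies $a,\dots,2a-1$, in coordinates such that $e_1$ has a nonzero component at each frequency. The orbit of $e_1$ spans $V$ and has $\nu\ge n-1$, so (5) holds. One irrational rotation generates a dense subgroup.

If $n$ is odd and $G$ is the closure of a cyclic group, then $G^\circ$ is a torus, possibly trivial, and it fixes a nonzero vector. ∎

## 5. Measuring Interaction between Datapoints

A group that is not rigid may still restrict admissible measures severely.

**Theorem 5.1.** *If $G$ is centered, then $d(G)\le n-1$, and the only bounded admissible measure is zero. Otherwise there is a nonzero bounded admissible measure, and $d(G)=\infty$.*

*Proof.* By (2), a bounded measure of finite order is zero.

Suppose $G^\circ$ fixes $v_0\ne0$. Take a continuous $\beta\ge0$ with $\beta(v_0)>0$, supported where (3) holds. Lemma 4.1(ii), applied to
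$$F_0(Y)=v_0\tanh\Big(\sum_{(y,s)\in Y}s\beta(y)\Big),$$
gives a nonzero bounded admissible measure.

Now let $G$ be centered. We perturb any given $y_1,\dots,y_n$, one at a time, so that they have linearly independent zeros. Suppose the zeros chosen so far span $W\ne V$. Take an orbit $O\not\subseteq W$ and a zero $u\in O$ of the next vector $y_i$. There are $g\in G^\circ$ arbitrarily close to the identity with $gu\notin W$, and $gu$ is a zero of $gy_i$.

By Lemma 4.1 and continuity, $K(Y)=0$ whenever $|Y|\ge n$. ∎

To find $d(G)$ exactly, we need one more notion. The *support* of a vector is the set of orbits on which it is not identically zero. For odd $k$, a *$k$-th power* of $y$ is a vector $w\ne0$ such that
$$w(u)=Q(u)\,y(u)^k$$
on the orbits in its support, with $Q$ continuous and strictly positive. Call $k$ *attainable* if every vector in some nonempty open set has a $k$-th power.

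We will turn $k$-th powers into measures of order $k$. The difficulty is that monotonicity must hold for datasets of every size, so an interaction term cannot be hidden under a large additive term. The next lemma supplies the positivity that we need. Let $\mathbb T=\mathbb R^n/2\pi\mathbb Z^n$.

**Lemma 5.2.** *For odd $k\ge3$, there is a continuous symmetric function $\kappa>0$ on $\mathbb T^k$ with the following property. If a real function $R$ is sufficiently close to $1$ in $C^\infty(\mathbb T^k)$, then*
$$\int (R\kappa)(\xi_1,\dots,\xi_k)\,d\mu(\xi_2)\cdots d\mu(\xi_k)\ge0$$
*for every $\xi_1$ and every finitely supported real signed measure $\mu$.*

*Proof.* For $m\in\mathbb Z^n$ and $\theta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, let $\rho_m=(1+|m|)^{-n-1}$ and $f_{m,\theta}(\xi)=2+\cos(m\cdot\xi+\theta)$. Put $r=k-1$ and define
$$\kappa=\sum_{m,\theta}\rho_m\prod_{i=1}^kf_{m,\theta}(\xi_i),\qquad \|\mu\|^r=\sum_{m,\theta}\rho_m\Big|\int f_{m,\theta}\,d\mu\Big|^r .$$

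For complex $\mu$, the quantity $\|\mu\|^r$ is comparable to $\sum_m\rho_m|\hat\mu(m)|^r$. Indeed, the $f_{m,\theta}$ and $1,e^{\pm im\cdot\xi}$ are fixed linear combinations of each other, and $\sum\rho_m<\infty$. Since $\rho_{m-p}\le(1+|p|)^{n+1}\rho_m$, it follows that
$$\|e^{ip\cdot\xi}\mu\|\le C(1+|p|)^{n+1}\|\mu\|.$$

Let $c_{p_1,\dots,p_k}$ be the Fourier coefficients of $R-1$. Since $r$ is even and $1\le f_{m,\theta}\le3$, Hölder's inequality bounds the integral below by
$$\|\mu\|^r\Big(1-3C^r\sum|c_{p_1,\dots,p_k}|\prod_{i\ge2}(1+|p_i|)^{n+1}\Big).$$
The sum tends to zero as $R\to1$ in $C^\infty$. ∎

**Lemma 5.3.** *Let $G$ be centered and let $k\ge3$ be odd. Suppose the vectors that have a $k$-th power are dense in some nonempty open set. Then $k$ is attainable, and there is an admissible measure of order $k$. Moreover, $k\,\nu(O)\le n-1$ for some circle $O$.*

*Proof.* There are finitely many supports. So we may assume that the vectors having a $k$-th power with one fixed support $\mathcal S$ are dense in a ball $U$ as in Lemma 4.2.

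A $k$-th power $w$ of $y\in U$ vanishes on $Z(y)$, so on each class $B_l$ it is a constant multiple of $y$. That constant is zero, because the differential of $w$ vanishes at the zeros of $y$. Hence $\mathcal S\subseteq A$.

Let $t_1,\dots,t_N$ locate the zeros on the circles in $\mathcal S$. Shrink $U$ so that these functions are part of a coordinate system. Let $E$ be the space of vectors with support contained in $\mathcal S$.

*Step 1: the vanishing conditions are independent.* Consider the following functionals on $E$, in lexicographic order:
$$J_{j,p}(w)=(w\circ\gamma_j)^{(p)}(t_j(y)),\qquad 1\le j\le N,\quad 0\le p<k.$$
Suppose they are dependent for every $y\in U$. Then, on a smaller open set, some $J_{j,p}$ is a combination of its predecessors with continuous coefficients.

Choose $y$ in that set with a $k$-th power $w$ of support $\mathcal S$. Keep $w$ fixed and vary only the coordinate $t_j$. The functionals $J_{i,q}$ with $i<j$ continue to annihilate $w$. So $w\circ\gamma_j$ solves a monic homogeneous linear differential equation of order $p$ with zero initial data. It therefore vanishes identically, a contradiction.

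Thus the functionals are independent on a nonempty open set. Fix $y_*$ in that set with a $k$-th power $w_*$ of support $\mathcal S$. All $kN$ functionals annihilate $w_*$, so $kN\le n-1$. This proves the last assertion.

*Step 2: splitting the zeros.* For $y_1,\dots,y_k$ near $y_*$, consider the divided differences
$$w\mapsto(w\circ\gamma_j)[t_j(y_1),\dots,t_j(y_p)],\qquad 1\le j\le N,\quad1\le p\le k.$$
They depend smoothly on the $y_i$ and are independent by Step 1. Their common kernel consists of those $w\in E$ for which each $w\circ\gamma_j$ is divisible by $\prod_i(t-t_j(y_i))$.

Let $H(y_1,\dots,y_k)$ be the orthogonal projection of $w_*$ onto this kernel. Then $H$ is smooth and symmetric, and on the circles in $\mathcal S$,
$$H(y_1,\dots,y_k)(u)=Q(u;y_1,\dots,y_k)\,y_1(u)\cdots y_k(u).\tag{6}$$
The function $Q$ is smooth because the zeros of each $y_i$ are simple. It is positive when all $y_i$ are near $y_*$. In particular, $H(y,\dots,y)$ is a $k$-th power of $y$, so $k$ is attainable.

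*Step 3: the measure.* Write $y=y_*+\delta\xi$ in orthonormal coordinates. Let $\psi$ be a smooth cutoff that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. As $\delta\to0$, the functions
$$R_u=1+\Big(\frac{Q(u;y_1,\dots,y_k)}{Q(u;y_*,\dots,y_*)}-1\Big)\prod_i\psi(\xi_i)$$
tend to $1$ in $C^\infty(\mathbb T^k)$, uniformly in $u$. Fix $\delta$ so that Lemma 5.2 applies to all of them. Put $\beta(y)=\max\{0,\delta-\|y-y_*\|\}$ and
$$\tilde H(y_1,\dots,y_k)=\beta(y_1)\cdots\beta(y_k)\,\kappa(\xi_1,\dots,\xi_k)\,H(y_1,\dots,y_k),$$
extended by zero.

For every $y$ and every finitely supported signed measure $\mu$ on $V$,
$$\int\tilde H(y,\cdot)\,d\mu^{k-1}\in C(y).\tag{7}$$
To see this, evaluate at a point $u$ of a circle in $\mathcal S$, and factor out $y(u)$ using (6). Then apply Lemma 5.2 to $R_u$ and the measure $\beta(z)z(u)\,d\mu(z)$. On the other orbits the integral vanishes.

Let $\mu_Y=\sum_{(y,s)\in Y}s\,\delta_y$ and $F_0(Y)=\int\tilde H\,d\mu_Y^k$. This function is continuous, and it is odd because $k$ is odd. Adding $(y,s)$ changes it by
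$$sk\int_0^1\!\!\int\tilde H(y,\cdot)\,d(\mu_Y+\lambda s\delta_y)^{k-1}\,d\lambda,$$
which lies in $sC(y)$ by (7).

Lemma 4.1(ii) now gives an admissible measure $F$. It is a sum of terms that each involve at most $k$ datapoints, so its order is at most $k$. On $m$ copies of $(y_*,1)$ it equals $m^k$ times a nonzero vector. By (2), its order is exactly $k$. ∎

For the converse, we extract a power from the leading term of an arbitrary measure.

**Lemma 5.4.** *Let $G$ be centered, and let $F$ be admissible of order $k\ge2$. Let $\bar k$ be the least odd integer with $\bar k\ge k$. Then the vectors that have a $\bar k$-th power are dense in some nonempty open set.*

*Proof.* *Step 1: the leading term is monotone.* Given signed points $\sigma_i=(y_i,s_i)$, the degree-$k$ part of (2) is
$$P(m)=\sum_{|q|=k}K(\sigma^q)\,m^q/q!.$$
Add one copy of $\sigma_i$ to $\sigma^{\lambda m}$, divide the increment by $\lambda^{k-1}$, and let $\lambda\to\infty$. This gives
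$$\partial_iP(m)\in s_iC(y_i)\tag{8}$$
for integer vectors $m\ge0$. By homogeneity and continuity, (8) holds for all real $m\ge0$.

*Step 2: the diagonal detects the support.* Let $\Sigma$ be an open set of signed points and let $O$ be an orbit. Suppose $K(\sigma,\dots,\sigma)$, with $k$ arguments, vanishes on $O$ for every $\sigma\in\Sigma$. We show that $K(\sigma_1,\dots,\sigma_k)$ vanishes on $O$ for all $\sigma_i\in\Sigma$.

By continuity, we may assume that $s_iy_i$ and $s_jy_j$ have opposite signs somewhere on $O$ whenever $i\ne j$. This condition is open, and it is dense because $y_i$ has a zero on $O$.

Suppose the restriction of $P$ to $O$ is nonzero, and take its lexicographically largest monomial. By assumption, this monomial involves two variables $m_i$ and $m_j$. Its coefficient is a positive multiple of the leading coefficient of the restriction of $\partial_iP$, and likewise of $\partial_jP$.

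Letting $m_1\gg m_2\gg\cdots$ in (8) shows that this coefficient has the weak sign of both $s_iy_i$ and $s_jy_j$ on $O$. So it vanishes on an open part of $O$, and hence on $O$, a contradiction. Thus $P$ vanishes on $O$, and so does its coefficient $K(\sigma_1,\dots,\sigma_k)$.

*Step 3: localization.* Choose $\sigma=(y_0,s)$ so that the support $\mathcal S$ of $K(\sigma,\dots,\sigma)$ is maximal under inclusion. By Step 2, $\mathcal S$ is nonempty. By continuity, maximality and Step 2, there is a neighborhood $U$ of $y_0$ such that
$$H(y_1,\dots,y_k)=sK\big((y_1,s),\dots,(y_k,s)\big)$$
has support exactly $\mathcal S$ throughout $U^k$.

Shrink $U$ as in Lemma 4.2. For generic $y_1,y_2$, the spaces $V_{B_l}\cap y_1^\perp$ and $V_{B_l}\cap y_2^\perp$ together span $V_{B_l}$. Lemma 4.1 therefore gives $\mathcal S\subseteq A$. Define $E$ and $t_1,\dots,t_N$ as in Lemma 5.3.

Shrink $U$ to a box in coordinates that include the $t_j$. Write $z^{j,h}$ for the point obtained from $z$ by adding $h$ to the coordinate $t_j$. After orienting $\gamma_j$, we may assume that $y(\gamma_j(t))$ has the sign of $t-t_j(y)$ for all $y\in U$ and $t\in t_j(U)$.

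Set $w_{y,z}=H(y,z,\dots,z)$. By (8), $w_{y,z}\in C(y)$. The function $H(y_1,\dots,y_k)\circ\gamma_j$ is divisible by $\prod_i(t-t_j(y_i))$. This follows from Lemma 4.1 when the $t_j(y_i)$ are distinct, and by continuity in general.

Let $m_j(y,z)<\infty$ be the order of the zero of $w_{y,z}\circ\gamma_j$ at $t_j(z)$. Divisibility and the sign condition give the following.

- If $t_j(y)=t_j(z)$, then $m_j$ is odd, $m_j\ge\bar k$, and the leading Taylor coefficient is positive.
- If $t_j(y)>t_j(z)$, then $m_j$ is even, $m_j\ge\bar k-1$, and the leading Taylor coefficient is negative.

For each $j$ and each rational $h\ge0$, the function $z\mapsto m_j(z^{j,h},z)$ is upper semicontinuous on its open domain. Its values are nonnegative integers, so it is locally constant outside a nowhere dense set. By Baire's theorem, a dense set of $z\in U$ avoids all these exceptional sets. Fix such a $z$. We show that it has a $\bar k$-th power.

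*Step 4: strict positivity.* Let $L\subseteq E$ consist of the vectors that vanish to order at least $\bar k$ at every $t_j(z)$. For $w\in L$, the quotient $Q_w=w/z^{\bar k}$ is continuous on the circles in $\mathcal S$. For $w_0=w_{z,z}$, it is nonnegative and has finitely many zeros.

If some $v\in L$ has $Q_v>0$ at all these zeros, then $w_0+\varepsilon v$ is a $\bar k$-th power of $z$ for small $\varepsilon>0$. Suppose there is no such $v$. By Gordan's theorem of the alternative, a nontrivial nonnegative combination of the functionals $w\mapsto Q_w(\tau)$, over these zeros $\tau$, vanishes on $L$. That combination gives a relation
$$\sum_\tau\lambda_\tau z(\tau)w(\tau)+\sum_j\ell_j(w)=0\quad\text{for all }w\in E,\tag{9}$$
$$\ell_j(w)=\sum_{p=0}^{\bar k}c_{j,p}\,(w\circ\gamma_j)^{(p)}(t_j(z)).$$
Here the first sum runs over finitely many points with $z(\tau)\ne0$. The numbers $\lambda_\tau$ and $c_{j,\bar k}$ are nonnegative and not all zero.

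Suppose some $c_{j,p}\ne0$, with $p$ maximal for this $j$. If $c_{j,p}>0$, take $h=0$. Otherwise $p<\bar k$, and we take a small rational $h>0$. For small $\eta<0$, test (9) with
$$w=w_{y,z'},\qquad z'=z^{j,\eta},\qquad y=z^{j,\eta+h}.$$
The first sum is nonnegative, because $y(\tau)$ has the sign of $z(\tau)$. For $i\ne j$ we have $t_i(y)=t_i(z')=t_i(z)$, so $\ell_i(w)\ge0$ by Step 3.

By the choice of $z$,
$$w(\gamma_j(t))=(t-t_j(z)-\eta)^m f_\eta(t),$$
where $m\ge p$ does not depend on $\eta$. Taylor's formula shows that $f_\eta\to f_0$ together with all derivatives. By Step 3, $f_0(t_j(z))$ has the sign of $c_{j,p}$. Hence
$$\ell_j(w)=\frac{m!}{(m-p)!}\,c_{j,p}\,f_0(t_j(z))\,|\eta|^{m-p}\,(1+o(1))>0,$$
which contradicts (9).

So all $c_{j,p}$ vanish, and some $\lambda_\tau>0$. Now test (9) with $gw_0\in E\cap C(gz)$, for $g\in G^\circ$ near the identity. Every term is nonnegative, so $w_0(g^{-1}\tau)=0$ for all such $g$. Then $w_0$ vanishes on the circle through $\tau$, contradicting the fact that its support is $\mathcal S$. ∎

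**Theorem 5.5.** *For every $G$, the number $d(G)$ is the supremum of the attainable odd integers. In particular, $d(G)$ is either odd or infinite.*

*Proof.* If $G^\circ$ fixes $v_0\ne0$, then $v_0$ is a $k$-th power of every nearby vector, for every odd $k$. So both quantities are infinite.

Let $G$ be centered. Then $1\le d(G)\le n-1$, and $1$ is attainable. By Lemma 5.3, no attainable integer exceeds $d(G)$. If $k=d(G)\ge2$, then Lemmas 5.4 and 5.3 show that $\bar k$ is attainable. Hence $\bar k=k$. ∎

## 6. Influence: From Signals to Images

We now take $V$ to be a space of real trigonometric polynomials with the $L^2$ inner product. The features are the normalized values on a grid fine enough to determine the polynomial. The group $G$ consists of all translations, including those by a fraction of the grid spacing. There is a single orbit, and the function that $w$ defines on it is a positive multiple of the signal $w$ itself.

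### 6.1 Band-Limited Signals

**Theorem 6.1.** *Let $V$ consist of the signals in one variable with frequencies $a,a+1,\dots,b$, where $1\le a\le b$. Then $G$ is rigid if and only if $b<2a$, and*
$$d(G)=\max\Big\{1,\ 2\Big\lfloor\frac b{2a}\Big\rfloor-1\Big\}.$$
*In particular, the axioms force additivity if and only if $b<4a$.*

*Proof.* If $a=b$, then $n=2$ and $G=SO(2)$, which is rigid. Let $b>a$. Then $n=2(b-a+1)$. The band contains consecutive frequencies, so the orbit has least period $2\pi$ and differs from its negative. Thus $\nu=2a$.

Condition (5) reads $2a\ge n-1$, which is $b<2a$.

If an odd $k\ge3$ is attainable, Lemma 5.3 gives $2ak\le n-1$, that is, $(k+1)a\le b$. Conversely, assume this inequality. A signal $y$ near $\cos at$ has exactly $2a$ zeros $\tau_j$, all simple. Put
$$\tilde y(t)=C\prod_j\sin\frac{t-\tau_j}2,$$
with the constant $C$ chosen so that $\tilde y=y$ when $y=\cos at$. Then $\tilde y$ is a trigonometric polynomial of degree $a$ that depends continuously on $y$, and $\tilde y/y$ is continuous and positive.

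For a trigonometric polynomial $q$ of degree at most $a$, the product $\tilde y^kq$ has degree at most $b$. Let $\Pi_y(q)$ be its part with frequencies below $a$. The product belongs to $V$ exactly when $\Pi_y(q)=0$.

At $y=\cos at$, the function $\tilde y^k$ is a positive combination of $\cos at,\cos3at,\dots,\cos kat$. Only the first of these contributes to $\Pi_y$. Therefore $\Pi_y(1)=0$. The choices $q=\cos((a-f)t)$ and $q=\sin((a-f)t)$, for $0\le f<a$, show that $\Pi_y$ maps onto the polynomials of degree less than $a$.

It follows that the kernel of $\Pi_y$ varies continuously near $y=\cos at$. For each nearby $y$ it contains some $q>0$, and then $\tilde y^kq$ is a $k$-th power of $y$. Theorem 5.5 gives the formula. ∎

The bound in Theorem 5.1 is sharp for every even $n$, already in the original model. Take the odd frequencies $1,3,\dots,n-1$. The values at $t=\pi j/n$, for $0\le j<n$, are orthonormal features. Every $y$ near $\cos t$ has the same simple zeros and signs as some $\cos(t-\theta)$, and $\cos^{n-1}(t-\theta)$ belongs to $V$. Hence $d(G)=n-1$.

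### 6.2 Images

In two or more variables, no restriction on the bandwidth is needed.

**Theorem 6.2.** *Let $V$ consist of the images with spectrum in a finite set $\Lambda=-\Lambda\subset\mathbb Z^D$ that contains two linearly independent vectors. If $0\notin\Lambda$, then $G$ is rigid. If $0\in\Lambda$, every admissible measure still has the form (1) on the datasets in which each other image is somewhere brighter and somewhere darker than the point of interest.*

*Proof.* The orbit spans $V$ and has dimension at least two. If $0\notin\Lambda$, then $G$ is centered and Corollary 4.4 applies.

In general, the vectors that take both signs form an open set, and each of them has a zero on the orbit. By Lemma 4.2, $Z(y)$ spans $y^\perp$ for a dense subset of these vectors. The proof of (b)⇒(a) in Theorem 4.3 applies within this open set. ∎

For $\Lambda=\{-b,\dots,b\}^2$, this is the original model for arbitrary images with $(2b+1)\times(2b+1)$ pixels. On such datasets, two translation parameters do the work of the $n(n-1)/2$ parameters of $O(n)$.

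Whole-pixel translations are not enough. They form a finite group, so the construction in Theorem 5.1 gives a nonzero bounded measure around any $v_0\ne0$.

## 7. Conclusions and Future Work

The MIM formula needs much less than full rotational symmetry, and for zero-mean images it follows from translations. As the symmetry weakens, the formula fails in stages. The contribution of a datapoint may stop being parallel to it, then datapoints may interact up to a finite odd order, and finally their combined effect may saturate. The last stage occurs exactly when the continuous symmetries fix some nonzero vector.

Two questions remain. Theorem 5.5 is exact, but we have not evaluated it in closed form for arbitrary sets of frequencies. Our proofs also use compactness, so they do not cover groups that rescale the units of features.
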